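# Online Trading and Option Pricing: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeMarzo, Kremer and Mansour bound the price of a call option by showing that a certain online trading algorithm does almost as well as the best asset. We give a short proof of their theorem. It applies the chord inequality once, to a single convex function, and needs no auxiliary lemma or case analysis. The same argument also gives a slightly stronger bound under weaker hypotheses.

## 1 Introduction

A European call option with strike price $K$ pays $\max\{S_T-K,0\}$, where $S_T$ is the price of a stock at the maturity date $T$. If a trading strategy covers this payment on every possible price path, then, absent arbitrage, the option cannot cost more than the strategy. DeMarzo, Kremer and Mansour [4] obtained such a strategy from an online learning algorithm, without any stochastic model of prices.

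Their main theorem concerns an algorithm called `generic`, which has a learning rate $\eta$ and initial weights $w_{i,0}$. Suppose that all single-period returns are less than $M<1-\sqrt2/2$ in absolute value, and that

$$1\le\eta\le\frac1M\left(1-\frac1{2(1-M)}\right). \tag{1}$$

Theorem 1 of [4] states that the final value $G_T$ of the algorithm satisfies

$$\ln G_T\ \ge\ \ln V_{i,T}-\frac1\eta\ln\frac1{w_{i,0}}-(\eta-1)Q_i \tag{2}$$

for every asset $i$. Here $V_{i,T}$ is the final value of the asset and $Q_i$ is the sum of its squared returns. Our aim is a simpler proof of (2) on the whole range (1).

A one-period example shows the idea. Take $\eta=2$, split the money evenly between a stock and cash, and let the stock gain 10%. The portfolio gains 5%, so the stock outruns it by the factor $1.1/1.05$. The algorithm responds by multiplying the stock's share of the portfolio by $1.2/1.1$. These two factors are the values of

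$$\frac{1+0.1\,\lambda}{1+0.05\,\lambda}$$

at $\lambda=1$ and at $\lambda=\eta$. We may think of $\lambda$ as a *leverage* applied to both the stock and the portfolio.

Over many periods these ratios multiply. At $\lambda=0$ the product is one. At $\lambda=\eta$ it is bounded, because a share cannot exceed one. At $\lambda=1$ it is the quantity we want to bound. Its logarithm becomes convex in $\lambda$ after we add a term proportional to $Q_i$, and then the two outer values control the middle one.

The simplest earlier proof that we know is the one in [4], which adapts the analysis of the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz [3]. It first establishes the two-sided estimate

$$\eta\ln(1+r)-\eta(\eta-1)r^2\ \le\ \ln(1+\eta r)\ \le\ \eta\ln(1+r).$$

This takes two auxiliary functions, each examined separately for $r>0$ and $r<0$. It then bounds the total weight from above and from below and combines the results.

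From [3, 4] we keep the recursion for the total weight and the observation that no single weight exceeds the total. The two-sided estimate and the two chains of inequalities built on it are replaced by one convexity check. The saving comes from differentiating in the leverage instead of the return: each return then appears as a squared factor, so gains and losses need no separate treatment. Other related work is reviewed in Appendix A.

## 2 Model

We use the model of [4]. There are $T$ periods and $N$ assets. Asset $i$ starts at $V_{i,0}=1$ and earns the return $r_{i,t}$ in period $t$. Its final value and its *quadratic variation* are

$$V_{i,T}=\prod_{t=1}^T(1+r_{i,t}),\qquad Q_i=\sum_{t=1}^T r_{i,t}^2 .$$

For option pricing we take two assets: a risk free asset with zero return, and a stock with returns $r_t$ and prices $S_t$, where $S_0=1$. A $(Q,M)$ *price path* has $\sum_t r_t^2<Q$ and $|r_t|<M$ for all $t$. We write $C(K,T)$ for the price of the call at time $0$.

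**No Arbitrage Assumption:** A position that pays at least as much as another on every $(Q,M)$ price path also costs at least as much. We use this only in Section 4.

## 3 The trading strategy `generic`

**Algorithm:** The parameters are $\eta$ and nonnegative weights $w_{i,0}$ that sum to one. Let $W_t=\sum_i w_{i,t}$. During period $t$ the algorithm holds the fraction $w_{i,t-1}/W_{t-1}$ of its wealth in asset $i$. It then sets $w_{i,t}=w_{i,t-1}(1+\eta r_{i,t})$. This is the algorithm of [4], with each weight indexed by the last return it has seen.

**Algorithm's Value:** The portfolio's return in period $t$ is $r_{G,t}=\sum_i w_{i,t-1}r_{i,t}/W_{t-1}$, and its final value is $G_T=\prod_t(1+r_{G,t})$. Summing the update rule over $i$ gives

$$W_t=W_{t-1}(1+\eta r_{G,t}). \tag{3}$$

**Theorem 1** *Let $0<M<1$ and $1\le\eta<1/M$, and suppose that all returns are at least $-M$. Then for every asset $i$ with $w_{i,0}>0$,*

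$$\ln G_T\ \ge\ \ln V_{i,T}-\frac1\eta\ln\frac1{w_{i,0}}-c\,Q_i,\qquad\text{where}\quad c=\frac{\eta-1}{2(1-M)(1-\eta M)} .$$

*In particular, (2) holds for every $\eta$ in the range (1).*

**Proof:** Fix the run of the algorithm and write $a_t=r_{i,t}$ and $b_t=r_{G,t}$. Since $\eta M<1$, each update multiplies a weight by a positive number. Thus $b_t$ is an average of returns, and $a_t,b_t\ge-M$. For $0\le\lambda\le\eta$ define

$$H(\lambda)=\ln\prod_{t=1}^T\frac{1+\lambda a_t}{1+\lambda b_t}\ +\ \frac{\lambda^2\,Q_i}{2(1-\lambda M)} .$$

Since $(1+\lambda a_t)^2\ge(1-\lambda M)^2\ge(1-\lambda M)^3>0$, we have

$$H''(\lambda)=\sum_{t=1}^T\left[\frac{b_t^2}{(1+\lambda b_t)^2}-\frac{a_t^2}{(1+\lambda a_t)^2}+\frac{a_t^2}{(1-\lambda M)^3}\right]\ \ge\ 0 .$$

So $H$ is convex, and $H(0)=0$. Hence $H(1)\le H(\eta)/\eta$.

At $\lambda=1$ the product in $H$ equals $V_{i,T}/G_T$. At $\lambda=\eta$, by (3), it equals $w_{i,T}/(w_{i,0}W_T)\le1/w_{i,0}$. Therefore

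$$\ln\frac{V_{i,T}}{G_T}\ \le\ \frac1\eta\ln\frac1{w_{i,0}}+\frac{Q_i}2\left(\frac\eta{1-\eta M}-\frac1{1-M}\right)=\frac1\eta\ln\frac1{w_{i,0}}+c\,Q_i .$$

Finally, the upper limit in (1) says exactly that $2(1-M)(1-\eta M)\ge1$. It therefore implies both $\eta<1/M$ and $c\le\eta-1$. □

When $w_{i,0}=0$ the right side of (2) is $-\infty$, so Theorem 1 covers every case of the theorem of [4]. Applying it to the risk free asset and then to the stock gives the form needed for pricing.

**Corollary 2** *Let $M,\eta,c$ be as in Theorem 1. Run* `generic` *with initial weight $w\in(0,1)$ on the stock and $1-w$ on the risk free asset. Then on every $(Q,M)$ price path,*

$$G_T\ \ge\ \max\left\{(1-w)^{1/\eta},\ w^{1/\eta}e^{-cQ}S_T\right\}.$$

## 4 The option pricing upper bound

### 4.1 From the guarantee to a price

We pass from Corollary 2 to a price by the scaling and borrowing argument of [4].

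**Claim 3** *Let $M,\eta,c$ be as in Theorem 1. For every strike price $K>0$,*

$$C(K,T)\ \le\ \left(K^\eta+e^{\eta cQ}\right)^{1/\eta}-K .$$

**Proof:** Put $D=(K^\eta+e^{\eta cQ})^{1/\eta}$ and $w=e^{\eta cQ}/D^\eta$. Corollary 2 then reads $D\,G_T\ge\max\{K,S_T\}$. Borrow $K$ and invest $D$ in `generic`. This position costs $D-K$ and pays at least $\max\{S_T-K,0\}$ once the loan is repaid. The no arbitrage assumption gives the claim. □

Replacing $c$ by $\eta-1$ and minimizing over the range (1) recovers the upper bound in Section 4.1 of [4].

### 4.2 Extensions

**The best coefficient:** The correction term in $H$ was chosen to keep the algebra short. With a slightly smaller one, the same proof gives the optimal coefficient of $Q_i$. The details are in Appendix B.

**Claim 4** *The inequality of Theorem 1 remains true with $c$ replaced by*

$$c^*=\frac{\eta\ln(1-M)-\ln(1-\eta M)}{\eta M^2}.$$

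*No smaller coefficient depending only on $\eta$ and $M$ is valid for* `generic`*, even with just a risk free asset and a stock satisfying $|r_t|<M$.*

## References

[1] J. Abernethy, R. M. Frongillo, and A. Wibisono. Minimax option pricing meets Black-Scholes in the limit. In *STOC*, 2012. arXiv:1202.2585.

[2] H. Brown. Long-term returns estimation of leveraged indexes and ETFs. arXiv:2301.03186, 2023.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. In *COLT*, 2005. Full version: arXiv:math/0602629.

[4] P. DeMarzo, I. Kremer, and Y. Mansour. Online algorithms and option pricing. Manuscript, April 7, 2005. A later version appeared as "Online trading algorithms and robust option pricing" in *STOC*, pages 477–486, 2006. Our citations refer to the manuscript.

[5] P. DeMarzo, I. Kremer, and Y. Mansour. Robust option pricing: Hannan and Blackwell meet Black and Scholes. *Journal of Economic Theory*, 163:410–434, 2016.

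[6] X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20(1):1–22, 2015.

[7] E. Gofer and Y. Mansour. Pricing exotic derivatives using regret minimization. In *Algorithmic Game Theory*, pages 266–277, 2011.

[8] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT*, 2017. arXiv:1901.02230.

[9] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. arXiv:1301.0534, 2013.

## A Literature review

The approach of [4] has been developed in several directions. Gofer and Mansour [7] extend it to exotic derivatives. DeMarzo, Kremer and Mansour [5] derive price bounds from the gradient strategies of Hannan and Blackwell. Abernethy, Frongillo and Wibisono [1] show that the value of a related pricing game converges to the Black-Scholes price as trading becomes frequent.

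The ingredients of our proof have precedents. Comparing one quantity at different learning rates is standard for exponential weights, where the cumulative mix loss is monotone in the rate [9, Lemma 1]. Orseau, Lattimore and Legg [8, Theorem 1] bound the regret against a single expert with one use of concavity. Their algorithm applies Prod to linearized logarithmic losses, so it differs from `generic`, and that bound has no quadratic variation term. Brown [2] gives deterministic quadratic bounds that compare a leveraged asset with the unleveraged one.

The function $\lambda^2/(2(1-\lambda M))$ is the one in Bernstein's inequality. Both it and the function $\psi$ of Appendix B are familiar from exponential bounds for martingales; see, for example, [6]. Our contribution is the observation that adding this function makes the leveraged regret convex, so that (2), together with the range (1), follows from a single chord inequality. No result from these works is used in our proofs.

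## B Proofs from Section 4

**Proof of Claim 4:** Let $\varphi(r)=\ln(1+r)-\frac1\eta\ln(1+\eta r)$, so that $c^*=\varphi(-M)/M^2$.

In the definition of $H$, replace $\lambda^2/(2(1-\lambda M))$ by

$$\psi(\lambda)=-\frac{\ln(1-\lambda M)+\lambda M}{M^2}.$$

We have $\psi(0)=0$ and $\psi''(\lambda)=(1-\lambda M)^{-2}\ge(1+\lambda a_t)^{-2}$. So $H$ is still convex and vanishes at $0$. The proof of Theorem 1 now gives the coefficient $\psi(\eta)/\eta-\psi(1)=c^*$.

For optimality, fix $m\in(0,M)$. Let asset 1 be the stock, with initial weight $w\in(0,1)$, and let asset 2 be risk free. Give the stock the return $-m$ followed by $n$ returns equal to $n^{-2/3}$, with $n$ large enough that $n^{-2/3}<M$. With $a_t$ and $b_t$ as in the proof of Theorem 1, the update rule and (3) give the identity

$$\ln\frac{S_T}{G_T}-\frac1\eta\ln\frac1w\ =\ \frac1\eta\ln\frac{w_{1,T}}{W_T}+\sum_{t=1}^{T}\bigl(\varphi(a_t)-\varphi(b_t)\bigr).$$

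Let $n\to\infty$. The stock's weight $w_{1,T}=w(1-\eta m)(1+\eta n^{-2/3})^n$ tends to infinity while the other weight stays at $1-w$, so $w_{1,T}/W_T\to1$. Since $\varphi(r)=O(r^2)$ near $0$ and $|b_t|\le|a_t|$, the last $n$ terms of the sum contribute $O(n^{-1/3})$ in total. The right side therefore tends to $\varphi(-m)-\varphi(-wm)$, while $Q_1\to m^2$.

Any valid coefficient $c'$ must then satisfy $c'm^2\ge\varphi(-m)-\varphi(-wm)$. Letting $w\to0$ and $m\to M$ gives $c'\ge c^*$. □
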